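# Necessary and Sufficient Conditions for the Existence of Bregman Asymptotic Centers in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a strictly convex, Gâteaux differentiable function on a Banach space $E$, bounded on bounded sets. Pang, Naraghirad, and Wen (2014) stated that, for reflexive $E$, every bounded sequence in a closed convex set has a Bregman asymptotic center relative to that set. We show that in every infinite dimensional reflexive space this fails for some $g$. We then prove that the conclusion holds exactly when $E$ is reflexive and $g$ either is quadratic or satisfies two growth conditions: it is coercive up to a linear term, and no derivative in a nonzero direction approaches its supremum on a bounded set. We also obtain the corresponding characterizations for relatively compact and for weakly convergent sequences. For strongly convex $g$ with Lipschitz gradient on a Hilbert space, we find the sharp bound on the distance from the center to the convex hull of the sequence. For $g(x)=\frac1p\sum|x(i)|^p$ on $\ell^r$, $1<r\le p<\infty$, all bounded sequences have centers relative to the whole space exactly when $p\le r+1$.

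## 1. Introduction

Throughout, $E$ is a real Banach space, $\langle x,u\rangle$ is the pairing of $x\in E$ with $u\in E^*$, and $\rightharpoonup$ denotes weak convergence. We call $g:E\to\mathbb R$ *admissible* if it is strictly convex, Gâteaux differentiable, and bounded on bounded sets. Its Bregman distance is
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle .\tag{1}$$
With a bounded sequence $\{x_n\}$ we associate its *radius function*
$$F(x)=\limsup_{n\to\infty}D_g(x,x_n).\tag{2}$$
A minimizer of $F$ on a set $C$ is a *Bregman asymptotic center*, or briefly a *center*, relative to $C$. This is the Bregman form of Edelstein's asymptotic center [1]. We call the sequence *centered* if it has a center relative to every closed convex set containing it.

In their work on Mann iterations for Bregman relatively nonexpansive mappings, Pang, Naraghirad, and Wen [2, Proposition 9] state that every bounded sequence is centered when $E$ is reflexive and $g$ is admissible. Their argument passes to a weakly convergent sequence and applies an Opial type inequality [2, Lemma 3], which assumes that $\nabla g$ is weakly sequentially continuous. The statement fails even with this additional assumption.

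**Example 1.** Let $E$ be the Sobolev space $H^1(-1,1)$ and let
$$g(x)=\frac14\int_{-1}^1x(t)^4\,dt,\qquad x_n(t)=t+(-1)^n.\tag{3}$$
The function $g$ is admissible on $L^4(-1,1)$, hence on $E$. Since $E$ embeds compactly in $L^4$, its gradient on $E$ is weak-to-norm sequentially continuous.

Put $a(t)=t+1$, $b(t)=t-1$, and $z(t)=\sqrt[3]{t^3+3t}$, so that $z^3=(a^3+b^3)/2$. The function $F=\max\{D_g(\cdot,a),D_g(\cdot,b)\}$ is continuous on $L^4$. The substitution $x(t)\mapsto -x(-t)$ preserves $D_g$, fixes $z$, and exchanges $a$ and $b$. Thus $D_g(z,a)=D_g(z,b)=F(z)$, and
$$F(x)\ge\tfrac12\big(D_g(x,a)+D_g(x,b)\big)=F(z)+D_g(x,z),\qquad x\in L^4.\tag{4}$$
So $z$ is the only minimizer of $F$ on $L^4$. The space $E$ is dense in $L^4$, and $z\notin E$ because $z'(t)$ has order $|t|^{-2/3}$ near $0$. Hence $\{x_n\}$ has no center relative to $E$.

To describe what is true, call a function *coercive* if its sublevel sets are bounded, and call $g$ *quadratic* if $\nabla g$ is affine. Put
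$$\sigma(e)=\sup_{y\in E}\langle e,\nabla g(y)\rangle\in(-\infty,+\infty],\tag{5}$$
and consider the following conditions.

**(C1)** The function $g-u$ is coercive for some $u\in E^*$.

**(C2)** $\sup_{\|y\|\le R}\langle e,\nabla g(y)\rangle<\sigma(e)$ for all $e\ne0$ and $R>0$.

Both hold if the admissible function $g$ is *strongly coercive*, that is, if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Indeed, in that case $\sigma(e)=\infty$ for $e\neq0$.

For strongly coercive $g$ on a reflexive space, centers exist by the usual weak compactness argument. In finite dimensions, Bregman centers of finite or compact sets have been studied by Nock and Nielsen [3], by Bauschke, Macklem, and Wang [4], and recently by Nielsen [5]. For norms, Klee [6] and Garkavi [7] characterized inner product spaces of dimension at least three by the location of Chebyshev centers in convex hulls. Konyagin [8] showed that every nonreflexive space can be renormed so that some three-point set has no Chebyshev center. We know of no earlier characterization of the functions $g$ for which Bregman centers exist.

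In this paper we give one, for admissible functions on arbitrary Banach spaces. Theorem 7 shows that all bounded sequences are centered if and only if $E$ is reflexive and $g$ either is quadratic or satisfies (C1) and (C2). It also treats relatively compact and weakly convergent sequences. In particular, when (C1) fails, the mere existence of centers imposes strong structure on $g$. If all sequences of period two are centered, then $g$ is quadratic. If all weakly convergent sequences are centered, then $\nabla g$ is weak-to-weak\* sequentially continuous. Section 4 gives sharp quantitative results in Hilbert spaces and in $\ell^r$.

## 2. Properties of Bregman Asymptotic Centers

In this section $g$ is admissible. Then $g$ is continuous, and $\nabla g$ is strictly monotone, bounded on bounded sets, and norm-to-weak\* continuous. We shall use the three point identity
$$D_g(x,y)=D_g(x,z)+D_g(z,y)+\langle x-z,\nabla g(z)-\nabla g(y)\rangle.\tag{6}$$
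For a bounded sequence, $F-g$ is a finite upper limit of affine functions with a common Lipschitz constant. Hence $F$ is continuous and strictly convex, and a center relative to a convex set is unique if it exists. If $E$ is reflexive and $F$ is coercive, the sequence is centered by weak compactness.

When $E$ is reflexive, every bounded sequence has a subsequence along which $\nabla g(x_{n_k})\rightharpoonup u$ and, for some constant $c$,
$$\lim_{k\to\infty}D_g(x,x_{n_k})=g(x)-\langle x,u\rangle+c,\qquad x\in E.\tag{7}$$

We need two classical results. Here $g^*$ is the Fenchel conjugate of $g$.

**Lemma 2.**

1. (Moreau and Rockafellar; see [9].) *The function $g-u$ is coercive if and only if $u\in\operatorname{int}\operatorname{dom}g^*$.*
2. (James [10].) *A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.*

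The next lemma is the asymptotic form of the optimality condition known in finite dimensions [3, 4].

**Lemma 3.** *Let $\{x_n\}$ be bounded. If $z$ is its center relative to $E$, then*
$$\nabla g(z)\in\overline{\operatorname{co}}^{\,w^*}\{\nabla g(x_n):n\ge N\}\quad\text{for every }N.\tag{8}$$
*Conversely, if (8) holds and $D_g(z,x_n)$ does not depend on $n$, then $z$ is the center relative to $E$.*

*Proof.* If (8) fails, there are $v\in E$ and $\delta>0$ with $\langle v,\nabla g(x_n)-\nabla g(z)\rangle\ge\delta$ for all large $n$. By (6),
$$F(z+tv)\le F(z)+D_g(z+tv,z)-t\delta<F(z)$$
for small $t>0$. For the converse, (6) gives
$$F(x)=D_g(x,z)+F(z)+\limsup_{n\to\infty}\langle x-z,\nabla g(z)-\nabla g(x_n)\rangle,$$
and the last term is nonnegative by (8). ∎

**Lemma 4.**

1. *Suppose that $E$ is reflexive and (C1) holds. If $\langle e,u\rangle<\sigma(e)$ for all $e\ne0$, then $g-u$ is coercive. In particular, $D_g(\cdot,y)$ is coercive for every $y$.*
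2. *If (C2) fails, there is a bounded sequence no subsequence of which has a center relative to $E$.*

*Proof.* (1) By Lemma 2, $U=\operatorname{int}\operatorname{dom}g^*$ is nonempty. If $u\notin U$, separation and reflexivity give $e\in E\setminus\{0\}$ such that $\langle e,v\rangle\le\langle e,u\rangle$ for all $v\in\overline U$. Since $\nabla g(E)\subset\operatorname{dom}g^*\subset\overline U$, this contradicts the hypothesis. So $u\in U$, and $g-u$ is coercive. The last assertion follows from
$$\langle e,\nabla g(y)\rangle<\langle e,\nabla g(y+e)\rangle\le\sigma(e),\qquad e\neq0.\tag{9}$$

(2) There are $e\ne0$ and a bounded sequence with $\langle e,\nabla g(x_n)\rangle\to\sigma(e)<\infty$. For every $x$, the radius function of any subsequence satisfies
$$F(x+e)-F(x)=g(x+e)-g(x)-\sigma(e)<\langle e,\nabla g(x+e)\rangle-\sigma(e)\le0.$$
Hence it has no minimizer. ∎

The necessity of our conditions rests on two propositions. The first is an analogue of the Klee–Garkavi theorem in which two points suffice. Its second step is a form of the fundamental theorem of affine geometry; compare the work of Knecht and Vanderwerff [11] on gradients that preserve convex sets.

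**Proposition 5.** *Let $\dim E\ge2$. Suppose that, for all $a\ne b$, the sequence $a,b,a,b,\dots$ has a center relative to $E$ which lies on the line through $a$ and $b$. Then $g$ is quadratic.*

*Proof. Step 1: $\nabla g$ maps $[a,b]$ into $[\nabla g(a),\nabla g(b)]$.* Let $z$ be the center. Near $a$, the radius function equals $D_g(\cdot,b)$, whose gradient at $a$ is nonzero. So $z\ne a$, and likewise $z\ne b$. By Lemma 3, $\nabla g(z)\in[\nabla g(a),\nabla g(b)]$. The function $t\mapsto\langle b-a,\nabla g(a+t(b-a))\rangle$ is strictly increasing, so $z$ lies strictly between $a$ and $b$.

The set
$$\{x\in[a,b]:\nabla g(x)\in[\nabla g(a),\nabla g(b)]\}$$
is closed and contains $a$ and $b$. The preceding argument, applied to any two of its points, gives a third point of the set strictly between them. Hence the set is all of $[a,b]$.

*Step 2: $g$ is quadratic on every affine plane.* Identify the plane with $\mathbb R^2$, and let $\Phi:\mathbb R^2\to\mathbb R^2$ be the gradient of the restriction of $g$. It is continuous and strictly monotone, hence injective. By Step 1, it preserves collinearity.

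For $v\ne0$, put $k_v=\langle v,\Phi(\cdot)\rangle$. If a level set of $k_v$ contains distinct points $a,b$, it contains the line through them, because $\Phi$ maps that line into the line through $\Phi(a)$ and $\Phi(b)$. Thus each nonempty level set is an affine subspace. Moreover,
$$k_v(x-v)<k_v(x)<k_v(x+v).$$
So the level set through $x$ is not the whole plane. It is not a single point either, since it meets every path from $x-v$ to $x+v$. The nonempty level sets are therefore lines, and they are parallel because they are disjoint.

It follows that $k_v=\psi_v\circ\lambda_v$, where $\lambda_v$ is a nonzero linear form and $\psi_v$ is continuous. If $v,w$ are independent, so are $\lambda_v,\lambda_w$, since $\Phi$ is injective. Fix a basis $v,w$ and use $s=\lambda_v$ and $t=\lambda_w$ as coordinates. Then $\lambda_{v+w}=\alpha s+\beta t$ with $\alpha\beta\ne0$, and
$$\psi_v(s)+\psi_w(t)=\psi_{v+w}(\alpha s+\beta t),\qquad s,t\in\mathbb R.$$
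The continuous solutions of this Pexider equation are affine. Hence $\Phi$ is affine.

Finally, given a line in $E$ and a vector $v$, some affine plane contains the line and is parallel to $v$. So $\langle v,\nabla g(\cdot)\rangle$ is affine on every line, and $\nabla g$ is affine. ∎

The second proposition shows that the half-spaces through a single point or line detect both coercivity and reflexivity.

**Proposition 6.** *Let $f:E\to\mathbb R$ be continuous and convex with a unique minimizer $z$. Let $M$ be a point or a line with $z\notin M$. Suppose that $f$ attains its infimum on every closed half-space which omits $z$ and whose boundary contains $M$. Then $f$ is coercive and $E$ is reflexive.*

*Proof.* After a translation, $M$ is a linear subspace. In Steps 1 and 2 we assume that $M=\{0\}$. Write $H_u=\{x:\langle x,u\rangle\le0\}$. The hypothesis says that $f$ attains its infimum $m_u$ on $H_u$ whenever $\langle z,u\rangle>0$. By uniqueness of $z$, we then have $m_u>f(z)$.

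*Step 1: coercivity.* Fix $m>f(z)$ and put $S=\{f\le m\}$. Given $u$ with $\langle z,u\rangle>0$, choose $t\in(0,1)$ such that $(1-t)f(z)+tm<m_u$. For $x\in S$, convexity gives $(1-t)z+tx\notin H_u$. Hence $u$ is bounded below on $S$.

Let $v$ be a subgradient of $f$ at $2z$. By the subgradient inequality, $v$ is bounded above on $S$ and
$$\langle z,v\rangle\ge f(2z)-f(z)>0.$$
Any $u\in E^*$ can be written as $(u+\lambda v)-\lambda v$ with $\lambda>0$ and $\langle z,u+\lambda v\rangle>0$. So every functional is bounded below on $S$. By the uniform boundedness principle, $S$ is bounded.

*Step 2: reflexivity.* Now take $f(z)<m<f(0)$. The set $S$ is bounded, closed, and convex, has $z$ in its interior, and omits $0$. Choose $u_0\in E^*$ with $u_0\ge1$ on $S$, and put
$$\Omega=\overline{\operatorname{co}}\left\{\frac{x}{\langle x,u_0\rangle}:x\in S\right\}.\tag{10}$$
This bounded set contains a translate of a ball of $\ker u_0$.

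Suppose that $E$ is not reflexive. Then $\Omega$ is not weakly compact, and by Lemma 2 some $u_1\in E^*$ does not attain its infimum $s$ on $\Omega$. Put $u=u_1-su_0$. Since $u_0$ is bounded on $S$,
$$u>0\ \text{ on }S,\qquad\inf_Su=0.\tag{11}$$
In particular, $\langle z,u\rangle>0$ and $f>m$ on $H_u$. Take $y_k\in S$ with $\langle y_k,u\rangle\to0$, and set $t_k=\langle y_k,u\rangle/\langle y_k+z,u\rangle$. Then $t_k\to0$, the point $(1-t_k)y_k-t_kz$ belongs to $H_u$, and
$$f\big((1-t_k)y_k-t_kz\big)\le(1-t_k)m+t_kf(-z)\to m.$$
Thus the infimum of $f$ on $H_u$ equals $m$ and is not attained, a contradiction.

*Step 3: the case of a line.* A finite convex function on a finite dimensional space is coercive if it has a unique minimizer. Applying this on the span of $z$, $x$, and $M$, we see that the minimum in
$$\tilde f(x+M)=\min_{y\in M}f(x+y)$$
is attained. The function $\tilde f$ on $E/M$ is convex and locally bounded above, hence continuous. Its unique minimizer is $z+M\ne0$, and it satisfies the hypothesis with $\{0\}$ in place of $M$. So $\tilde f$ is coercive and $E/M$ is reflexive. Consequently $E$ is reflexive.

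Suppose that $f(y_k)$ is bounded and $\|y_k\|\to\infty$. Then $\operatorname{dist}(y_k,M)$ is bounded, so a subsequence of $(y_k-z)/\|y_k-z\|$ converges to a unit vector $e\in M$. Convexity and continuity give $f(z+e)\le f(z)$, contrary to uniqueness. Hence $f$ is coercive. ∎

## 3. Existence Theorems for Bregman Asymptotic Centers

We can now prove the main result.

**Theorem 7.** *Let $g$ be an admissible function on a Banach space $E$.*

1. *Every relatively norm compact sequence is centered if and only if $g$ is quadratic, or $E$ is reflexive and (C1) holds.*
2. *Every weakly convergent sequence is centered if and only if $\nabla g$ is weak-to-weak\* sequentially continuous, or $E$ is reflexive and both (C1) and (C2) hold.*
3. *Every bounded sequence is centered if and only if $E$ is reflexive and $g$ either is quadratic or satisfies both (C1) and (C2).*

*In each part, if the stated condition fails, some sequence of the given kind has no center relative to a set containing it which is either $E$ or a closed half-space. In part (1) this sequence can be taken of period two.*

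*Proof.* We first prove sufficiency, in four cases which together cover all three parts.

(i) Suppose that $g$ is quadratic, and that the sequence is relatively compact or $E$ is reflexive. Then $K=\overline{\operatorname{co}}\{x_n\}$ is weakly compact. We have $D_g(x,y)=|x-y|^2$ for a continuous inner product norm $|\cdot|$ on $E$. Each $x\in E$ has a $|\cdot|$-nearest point $x'$ in $K$, and $|x'-y|\le|x-y|$ for all $y\in K$. So $F(x')\le F(x)$. The minimizer of $F$ on $K$ therefore minimizes $F$ on $E$, and it belongs to every closed convex set containing the sequence.

(ii) Suppose that $\nabla g$ is weak-to-weak\* sequentially continuous and $x_n\rightharpoonup x$. As in [2, Lemma 3], identity (6) gives $F=F(x)+D_g(\cdot,x)$. Thus $x$ is the center relative to every closed convex set containing the sequence.

(iii) Suppose that $E$ is reflexive, (C1) holds, and the sequence is relatively compact. If $y$ is a norm cluster point, then $F\ge D_g(\cdot,y)$. So $F$ is coercive by Lemma 4(1).

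(iv) Suppose that $E$ is reflexive, (C1) and (C2) hold, and the sequence is bounded. With $u$ and $c$ as in (7), we have $F\ge g-u+c$. By (C2), $\langle e,u\rangle<\sigma(e)$ for all $e\ne0$. Again $F$ is coercive by Lemma 4(1).

For necessity, we assume only that the sequences in question have centers relative to $E$ and to every closed half-space containing them. This will also prove the final assertion.

*Necessity in (1).* We use only sequences of period two. If $E$ is finite dimensional, it is reflexive, and (C1) holds because $D_g(\cdot,0)$ has a unique minimizer. So let $E$ be infinite dimensional, and suppose that $g$ is not quadratic.

By Proposition 5, there are $a\ne b$ such that the center of $a,b,a,b,\dots$ relative to $E$ lies off the line $M$ through $a$ and $b$. Proposition 6 applies to the radius function $F$. Hence $E$ is reflexive and $F$ is coercive. For some constant $c$,
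$$F\le D_g(\cdot,a)+D_g(\cdot,b)=2\Big(g-\frac{\nabla g(a)+\nabla g(b)}2\Big)+c,$$
which gives (C1).

*Necessity in (2).* Suppose that $\nabla g$ is not weak-to-weak\* sequentially continuous. Then there are $x_n\rightharpoonup x$, $v\in E$, and $\delta>0$ such that
$$\langle v,\nabla g(x_n)-\nabla g(x)\rangle\ge\delta\quad\text{for all }n.\tag{12}$$
By Lemma 3, the center $z$ relative to $E$ differs from $x$. Put $w=(x+z)/2$.

A closed half-space which omits $z$ and has $w$ on its boundary has $x$ in its interior. It therefore contains a tail of $\{x_n\}$. This tail is weakly convergent and has the same radius function $F$, so $F$ attains its infimum on the half-space. By Proposition 6 with $M=\{w\}$, the space $E$ is reflexive and $F$ is coercive.

This argument applies to every subsequence of $\{x_n\}$. Since $E$ is now known to be reflexive, we may apply it to a subsequence satisfying (7), and we obtain (C1). If (C2) failed, the sequence in Lemma 4(2) would have a weakly convergent subsequence with no center relative to $E$. So (C2) holds.

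*Necessity in (3).* Condition (C2) holds by Lemma 4(2). In view of part (1), it remains to show that $E$ is reflexive when $g$ is quadratic.

Let $H$ be the Hilbert space completion of $(E,|\cdot|)$, with $|\cdot|$ as in (i). Given a bounded sequence in $E$, pass to a subsequence $\{x_n\}$ converging weakly in $H$ to some $y$. For this and every further subsequence,
$$F(x)=|x-y|^2+\limsup_{n\to\infty}|x_n-y|^2.\tag{13}$$
Since $E$ is dense in $H$ and a center relative to $E$ exists, $y\in E$.

If $\{x_n\}$ did not converge weakly to $y$ in $E$, a further subsequence would lie in a closed half-space $C$ of $E$ with $y\notin C$. Mazur's theorem in $H$ would give $\inf_{x\in C}|x-y|=0$. By (13), that subsequence would have no center relative to $C$. Thus every bounded sequence in $E$ has a weakly convergent subsequence, and $E$ is reflexive. ∎

Condition (C2) does not follow from (C1). Thus adding coercivity of $g$ to the hypotheses of [2, Proposition 9] is not enough.

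**Example 8.** Let $E=\mathbb R\times\ell^2$, and let $\{e_n\}$ be the unit vector basis of $\ell^2$. Put
$$\omega(s)=\sqrt{1+\max\{s,0\}^2}-1,\qquad W(\alpha,\beta)=\beta+\omega(\alpha-\beta),\qquad c_k(y)=\sum_{i\ge k}y(i)^2,$$
and define
$$g(t,y)=t+\|y\|^2+\sum_{k=1}^\infty2^{-k}\,W\big(e^{-t},c_k(y)\big).\tag{14}$$
The function $W$ is convex and continuously differentiable, with both partial derivatives in $[0,1]$. So each summand is convex. The series and its differentiated series converge uniformly on bounded sets. Hence $g$ is convex, continuously differentiable, and bounded on bounded sets.

On a segment along which $y$ varies, the term $\|y\|^2$ is strictly convex. On a segment $[t_0,t_1]\times\{y\}$, the $k$th summand is strictly convex as soon as $c_k(y)<e^{-t_1}$, which holds for large $k$. Thus $g$ is admissible. It is coercive, since $W(\alpha,\beta)\ge\alpha-1$ gives
$$g(t,y)\ge t+e^{-t}-1+\|y\|^2.$$
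However, $\partial_tg\le1$ everywhere, while $\partial_tg(0,e_n)=1-2^{-n}\omega'(1)\to1$. So (C2) fails. By Theorem 7(1), all relatively compact sequences are centered. By the proof of Lemma 4(2), the weakly null sequence $\{(0,e_n)\}$ has no center relative to $E$.

**Corollary 9.** *Let $E$ be reflexive.*

1. *For admissible $g$, every bounded sequence is centered in each of the following cases: $E$ is finite dimensional; $g$ is strongly coercive; $D_g(0,\cdot)$ is coercive.*
2. *If $E$ is infinite dimensional, there are an admissible function on $E$ and a sequence of period two with no center relative to $E$.*

*Proof.* (1) In finite dimensions we have already seen that (C1) holds, and (C2) follows from (9) and compactness. The strongly coercive case is also contained in Theorem 7.

In the third case, take $u$ as in (7). Then $f=g-u$ is bounded below, and it suffices to show that $f$ is coercive. Fix $\beta>0$, and let $f(w)\le\inf f+\beta$ with $\|w\|=R>0$. Ekeland's variational principle gives $y$ with $\|y-w\|\le R/2$ and $\|\nabla f(y)\|\le2\beta/R$. Therefore
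$$D_g(0,y)=f(0)-f(y)+\langle y,\nabla f(y)\rangle\le f(0)-\inf f+3\beta.$$
This bounds $\|y\|$, and hence $R\le2\|y\|$, independently of $w$.

(2) We use three standard facts [12]. An infinite dimensional reflexive space has a complemented separable infinite dimensional subspace. Every reflexive space has an equivalent smooth and strictly convex norm. Every separable Banach space has a Markushevich basis.

Write $E=E_0\oplus E_1$, where $E_0$ has an infinite Markushevich basis $(v_i,v_i^*)$ with $\|v_i^*\|=1$, and give $E_1$ a smooth and strictly convex norm. Let $\{\varphi_i\}$ be an orthonormal basis of $H^1(-1,1)$ whose first two elements span the affine functions. The operator
$$jx=\sum_i2^{-i}\langle x,v_i^*\rangle\varphi_i,\qquad x\in E_0,$$
is bounded and injective. Its range is dense and contains the affine functions.

Take $g$, $\{x_n\}$, and $F$ from Example 1. The function $G(x+y)=g(jx)+\|y\|^2$, for $x\in E_0$ and $y\in E_1$, is admissible. With respect to $G$, the radius function of $\{j^{-1}x_n\}$ is $F(jx)+\|y\|^2$, which does not attain its infimum. ∎

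Part (1) covers the admissible functions that are Bregman functions in the sense of [2, Definition 4]. In particular, centers do exist for the functions used in the convergence theorems of [2].

## 4. Applications (Sharp Bounds in Hilbert and Sequence Spaces)

For quadratic $g$ on a reflexive space, the center lies in the closed convex hull of the sequence. The next theorem determines how far it can move when $g$ is strongly convex with Lipschitz gradient.

**Theorem 10.** *Let $E$ be a Hilbert space, $\mu>0$, and $\kappa\ge1$. Let $g$ be admissible, with both $g-\frac\mu2\|\cdot\|^2$ and $\frac{\kappa\mu}2\|\cdot\|^2-g$ convex. For a bounded sequence $\{x_n\}$, put*
$$K=\bigcap_{N}\overline{\operatorname{co}}\{x_n:n\ge N\},\qquad\rho=\inf_{c\in E}\limsup_{n\to\infty}\|x_n-c\|.$$
*Then its center $z$ relative to $E$ satisfies*
$$\operatorname{dist}(z,K)\le\frac{\kappa-1}{2\sqrt\kappa}\,\rho.\tag{15}$$
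*If $\dim E\ge2$, then for every $\kappa\geq1$ equality holds, with $\rho>0$, for some such $g$ and some sequence of period two.*

*Proof.* The center exists because $g$ is strongly coercive. Replacing $g$ by $\mu^{-1}D_g(z+\cdot,z)$ and $x_n$ by $x_n-z$, we may assume that $z=0$, $\nabla g(0)=0$, and $\mu=1$.

Put $g_0=g-\frac12\|\cdot\|^2$. Both $g_0$ and $\frac{\kappa-1}2\|\cdot\|^2-g_0$ are convex. The Baillon–Haddad inequality [13, Theorem 18.15] therefore gives $\|\nabla g_0(x)\|^2\le(\kappa-1)\langle x,\nabla g_0(x)\rangle$. Equivalently,
$$\|(\kappa+1)x-2\nabla g(x)\|\le(\kappa-1)\|x\|.\tag{16}$$

Fix $R>\rho$, and choose $c$ and $N$ such that $\|x_n-c\|\le R$ for $n\ge N$. By Lemma 3 and Mazur's theorem, for each $k\ge N$ there are finitely supported convex weights $(\lambda_n)_{n\ge k}$ such that $u_k=\sum\lambda_n\nabla g(x_n)$ has norm at most $1/k$. Put $m_k=\sum\lambda_nx_n$. Then
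$$\sum\lambda_n\|x_n\|^2=\|m_k\|^2+\sum\lambda_n\|x_n-m_k\|^2\le\|m_k\|^2+R^2.$$
By (16) and convexity of the squared norm,
$$\|(\kappa+1)m_k-2u_k\|^2\le(\kappa-1)^2\big(\|m_k\|^2+R^2\big).$$
Since $\{m_k\}$ is bounded and $u_k\to0$, we obtain
$$4\kappa\limsup_{k\to\infty}\|m_k\|^2\le(\kappa-1)^2R^2.$$
Every weak cluster point of $\{m_k\}$ lies in $K$. Letting $R\downarrow\rho$ proves (15).

For equality, use orthonormal coordinates in a two-dimensional subspace of $E$, and put
$$a_\pm=(\pm2\sqrt\kappa,\ \kappa-1),\qquad b_\pm=(\pm\sqrt\kappa,\ -1).$$
Let $P$ be the metric projection of $E$ onto the convex cone $\Gamma$ generated by $b_+$ and $b_-$. Define
$$g(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\|Px\|^2,\qquad\text{so that}\qquad\nabla g(x)=x+(\kappa-1)Px.\tag{17}$$
The functions $\|x\|^2-\|Px\|^2$ and $\|Px\|^2$ are the squared distances to $\Gamma$ and to its polar cone. Both are convex, so the hypotheses hold with $\mu=1$.

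We have $\langle a_\pm-b_\pm,b_\pm\rangle=0$ and $\langle a_\pm-b_\pm,b_\mp\rangle=-2\kappa<0$. Hence $Pa_\pm=b_\pm$ and
$$\nabla g(a_\pm)=\big(\pm(\kappa+1)\sqrt\kappa,\ 0\big).$$
The midpoint of these two gradients is $\nabla g(0)=0$, and $D_g(0,a_+)=D_g(0,a_-)$ by symmetry. By Lemma 3, the center of $a_+,a_-,a_+,\dots$ is $0$. Here $K=[a_-,a_+]$, $\operatorname{dist}(0,K)=\kappa-1$, and $\rho=2\sqrt\kappa$. ∎

Theorem 7 concerns centers relative to all closed convex sets containing the sequence. We do not characterize, for general $g$, the weaker property that centers exist relative to $E$ alone. For power functions on sequence spaces, it has an exact threshold.

**Theorem 11.** *Let $1<r\le p<\infty$, $E=\ell^r$, and $g(x)=\frac1p\sum_i|x(i)|^p$.*

1. *Every weakly convergent sequence is centered.*
2. *Every bounded sequence is centered if and only if $p=r$ or $p=2$.*
3. *Every bounded sequence has a center relative to $E$ if and only if $p\le r+1$.*

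*Proof.* Put $q=p/(p-1)$. The function $g$ is admissible on $\ell^p$ and on $\ell^r$, and its gradient has coordinates $|x(i)|^{p-1}\operatorname{sgn}x(i)$.

(1) If $x_n\rightharpoonup x$, then $\{\nabla g(x_n)\}$ is bounded and converges coordinatewise to $\nabla g(x)$. So Theorem 7(2) applies.

(2) If $p=r$, then $g$ is strongly coercive. Also, $g$ is quadratic exactly when $p=2$. By Theorem 7(3), it remains to show that (C1) fails when $p>r$. Given $u\in E^*$, choose signs $\varepsilon_i=\pm1$ with $\varepsilon_iu(i)\ge0$, and put $y_N=N^{-1/p}\sum_{i\le N}\varepsilon_ie_i$. Then
$$g(y_N)-\langle y_N,u\rangle\le\frac1p,\qquad\|y_N\|_r=N^{1/r-1/p}\to\infty.$$

(3) A bounded sequence in $\ell^r$ is bounded in $\ell^p$, where it has a unique center $z$ by Corollary 9. Its radius function is continuous on $\ell^p$, and $\ell^r$ is dense in $\ell^p$. So a center relative to $\ell^r$ exists exactly when $z\in\ell^r$. With $s=r/(p-1)$, we have
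$$\sum_i|\nabla g(x)(i)|^s=\sum_i|x(i)|^r,\qquad x\in\ell^p.\tag{18}$$

If $p\le r+1$, then $s\ge1$, and each set $\{u\in\ell^q:\sum_i|u(i)|^s\le R\}$ is closed and convex. By (18), one of these sets contains all the $\nabla g(x_n)$. By Lemma 3, applied in $\ell^p$, it contains $\nabla g(z)$. Hence $z\in\ell^r$.

If $p>r+1$, then $s<1$. Choose positive numbers $(\lambda_j)_{j\ge2}$ with $\sum\lambda_j=1$ and $\sum\lambda_j^s=\infty$, and put
$$z=\sum_{j\ge2}\lambda_j^{1/(p-1)}e_j\in\ell^p\setminus\ell^r.$$
Let $c=\sup_{j\ge2}D_g(z,e_j)<\infty$, and define $t_j\ge0$ by $t_j^p/q=c-D_g(z,e_j)$. The points $a_j^\pm=e_j\pm t_je_1$ form a bounded subset of $\ell^r$, and
$$D_g(z,a_j^\pm)=c,\qquad\nabla g(z)=\sum_{j\ge2}\frac{\lambda_j}2\big(\nabla g(a_j^+)+\nabla g(a_j^-)\big).\tag{19}$$
List these points in a sequence in which each occurs infinitely often. By Lemma 3, its center relative to $\ell^p$ is $z$. It therefore has no center relative to $\ell^r$. ∎
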